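# The Regret–Evaluation Frontier for Multi-armed Bandits with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed bandits with rewards in $[0,1]$ whose logs are later used to evaluate other policies. Algorithms with closed-form action probabilities, such as Kullback-Leibler Maillard Sampling (KL-MS), aim to combine asymptotically optimal regret with reliable offline evaluation. We show that these goals conflict, and we determine the trade-off with its leading constants. If an anytime algorithm has logarithmic regret, the variance of every design-unbiased estimator fails to vanish, however long the log. We find the exact floor. Biased estimators cannot remove it either, because some reward processes are indistinguishable from a stationary one and yet have different policy values. The same construction shows that the doubly robust estimator is asymptotically minimax among all estimators whenever no single importance weight dominates. It also gives the exact frontier over all estimators when the horizon is known or the regret is superlogarithmic. A black-box wrapper with closed-form probabilities attains each frontier, while KL-MS does not.

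## 1 Introduction

In the multi-armed bandit problem, a learner faces $K$ arms with unknown reward distributions $\nu=(\nu_1,\dots,\nu_K)$ and means $\mu_1,\dots,\mu_K$. In round $t$ it computes a distribution $p_t$ over the arms, pulls $I_t\sim p_t$ and observes a reward $y_t$. Its regret is $\mathrm{Reg}(T)=T\max_a\mu_a-\mathbb E\sum_{t\le T}y_t$. We consider rewards in $[0,1]$.

The log $(p_t,I_t,y_t)_{t\le T}$ is often reused to estimate the value of another policy, through the inverse propensity weighting (IPW) estimator [12] or the doubly robust (DR) estimator [21]. An analyst who is sure that the rewards are stationary could use sample means instead. The benefit of logging $p_t$ is that IPW and DR stay unbiased for the average value over the logging period without that assumption.

This benefit motivates Maillard sampling [4] and its version for bounded rewards, KL-MS, analyzed by Qin, Jun and Zhang [19]. They prove regret bounds for KL-MS and study its logs by simulation. They also ask for algorithms that are asymptotically optimal for bounded rewards and suitable for off-policy evaluation.

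Their simulations contain a warning. On Bernoulli arms with means $(0.8,0.9)$, the mean squared error of IPW under KL-MS lies between $0.0073$ and $0.0079$ at $T=10^3$, and between $0.0080$ and $0.0093$ at $T=10^4$. Ten times more data did not help. Is this the fault of the algorithm, of the estimator, or of the goal itself? How accurate can offline evaluation be at a given regret?

**Our contributions.** The obstacle lies in the goal, and we quantify it (Table 1).

- We prove a finite-time lower bound for every algorithm and every estimator (Theorem 1). It holds in an environment whose log has exactly the same law as that of the stationary instance. It implies that the variance of DR is the minimax error, including the constant (Theorem 2).
- For anytime algorithms with logarithmic regret, no estimator is consistent in this environment. We find the exact variance floor for design-unbiased estimators (Theorem 4). Under asymptotically optimal regret and small gaps, the best root mean squared error for an arm is about half of its gap.
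- We find the exact frontier over all estimators for anytime algorithms with superlogarithmic regret (Theorem 5) and for a known horizon (Theorem 6).
- We give a wrapper, Paced Sampling, that puts any anytime asymptotically optimal algorithm on these frontiers (Theorem 3). KL-MS itself misses the floor, by a factor of about two or more when the gaps are small (Proposition 7).

| Horizon | Regret | Best mean squared error | Lower bound covers |
|---|---|---|---|
| unknown | $C^*\ln T$ | $\frac12\sum_{a\ne1}\pi_a^2\sigma_a^2d_a$ | unbiased estimators$^\star$ |
| unknown | $C\ln T$ | $V(C)$, a positive constant | unbiased estimators$^\star$ |
| unknown | $(\ln T)^\beta,\ \beta>1$ | $\Gamma^2/(2\beta(\ln T)^{\beta-1})$ | all estimators |
| unknown | $T^\alpha,\ 0<\alpha<1$ | $\Gamma^2/(\alpha(2-\alpha)T^\alpha)$ | all estimators |
| known | $(C^*+\rho)\ln T$ | $\Gamma^2/(\rho\ln T)$ | all estimators |
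| known | $T^\alpha,\ 0<\alpha<1$ | $\Gamma^2/T^\alpha$ | all estimators |

*Table 1: The frontier, up to factors $1+o(1)$, in the notation of Section 2. Here $C^*\ln T$ is the asymptotically optimal regret. In the rows marked $\star$, the bound holds for all estimators up to an explicit factor that tends to $1$ as $\max_a d_a\to0$.*

## 2 Preliminaries

Let arm $1$ be optimal, let $\Delta_a=\mu_1-\mu_a$, and let $\sigma_a^2$ be the variance of $\nu_a$. After $t$ rounds, $N_{t,a}$ is the number of pulls of arm $a$, and $\hat\mu_{t,a}$ and $\hat\sigma^2_{t,a}$ are its empirical mean and variance (zero if $N_{t,a}=0$). Set $\hat\mu_{t,\max}=\max_a\hat\mu_{t,a}$ and $\hat\Delta_{t,a}=\hat\mu_{t,\max}-\hat\mu_{t,a}$. We write $\mathsf{kl}$ for the binary KL divergence, and put
$$L_t=\ln(t+2),\qquad v_k=1-\frac1k\sum_{i=1}^k\frac1i .$$
Thus $v_2=1/4$ and $v_k\to1$. Expectations and regret refer to the stationary instance $\nu$ unless stated otherwise.

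**Asymptotic optimality.** For a suboptimal arm, let $d_a$ be the infimum of $\mathrm{KL}(\nu_a,\nu')$ over distributions $\nu'$ on $[0,1]$ with mean above $\mu_1$. For Bernoulli arms, $d_a=\mathsf{kl}(\mu_a,\mu_1)$. Let $C^*=\sum_{a:\Delta_a>0}\Delta_a/d_a$.

An algorithm is *anytime* if it does not use $T$. It is *uniformly good* if $\mathrm{Reg}(T)=o(T^\eta)$ on every instance for every $\eta>0$. Such an algorithm has $\mathrm{Reg}(T)\ge(C^*-o(1))\ln T$ [15, 6]. It is *asymptotically optimal at $\nu$* if it matches this bound.

**Environments.** In round $t$, the algorithm computes $p_t$ from the past log and a private seed. An *environment* then chooses distributions $\nu_{t,a}$ on $[0,1]$, with means $\mu_{t,a}$, from the past log, $p_t$ and its own private seed. Finally $I_t\sim p_t$ and $y_t\sim\nu_{t,I_t}$ are drawn with fresh randomness. The value of a target distribution $\pi$ over the arms is
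$$\theta_T=\frac1T\sum_{t=1}^T\sum_a\pi_a\mu_{t,a}.$$
This is the usual target of off-policy inference without stationarity [5, 25]. Under $\nu$ it equals $\sum_a\pi_a\mu_a$.

**Evaluation error.** An environment *mimics* $\nu$ if, for every algorithm, the log and the algorithm's seed have the same joint law as under $\nu$. No experiment can distinguish such an environment from $\nu$. An estimator is any function of the log and the algorithm's seed. Define
$$\mathrm{Err}_T(\hat\theta)=\sup_{\mathcal E\text{ mimics }\nu}\mathbb E_{\mathcal E}(\hat\theta-\theta_T)^2,\qquad \mathrm{Err}^*_T=\inf_{\hat\theta}\mathrm{Err}_T(\hat\theta).$$
The infimum includes estimators that know $\nu$ and the algorithm.

**Unbiased estimators.** An estimator is *design-unbiased* if its mean equals $\theta_T$ for every fixed table of rewards in $[0,1]^{T\times K}$. Given predictions $m_{t,a}\in[0,1]$ computed before round $t$, the DR estimator is
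$$\hat\theta^{\rm DR}_T=\frac1T\sum_{t=1}^TZ_t,\qquad Z_t=\sum_a\pi_am_{t,a}+\frac{\pi_{I_t}}{p_{t,I_t}}\,(y_t-m_{t,I_t}).$$
We use $m_{t,a}=\hat\mu_{t-1,a}$ by default, and $m_{t,a}=0$ gives IPW. Both are design-unbiased when all probabilities are positive.

**Regular instances.** We call $(\nu,\pi)$ *regular* if arm $1$ is the only optimal arm, $\mu_1<1$, $\sigma_a>0$ for all $a\neq1$, and $\pi_1<1$. In this case $0<d_a<\infty$ for $a\ne1$. Put $s_a=\pi_a\sigma_a$ and
$$w_a=\frac{s_a}{\sqrt{\Delta_a}}\quad(a\neq1),\qquad \Gamma=\sum_{a\ne1}s_a\sqrt{\Delta_a}>0 .$$
For $C\ge C^*$, define
$$V(C)=\min\Big\{\sum_{a\ne1}\frac{s_a^2}{2c_a}\;:\;c_a\ge\frac1{d_a}\text{ for all }a\ne1,\ \ \sum_{a\ne1}\Delta_ac_a\le C\Big\}.$$

## 3 Related Work

**Randomized exploration with known probabilities.** Minimum Empirical Divergence (MED) [10], Maillard sampling [4] and their KL versions [19, 20] have explicit action probabilities. Baudry, Suzuki and Honda [3] prove that MED is asymptotically optimal for bounded rewards. The deterministic algorithms IMED [11] and KL-UCB-switch [8] are also anytime and asymptotically optimal, and the latter has $O(\sqrt{KT})$ worst-case regret. The theorems in these works concern regret only.

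**Lower bounds for offline evaluation.** Godambe and Joshi [9] bound the variance of design-unbiased estimators in survey sampling. Our Lemma 9 is their argument, written for bandit logs. For a fixed logging policy, Li, Munos and Szepesvári [16] study minimax evaluation in stationary bandits. Wang, Agarwal and Dudík [24] show that IPW and DR are minimax up to constants when contexts are rich. For adaptive logs, Hadad et al. [18] reduce variance by reweighting the rounds, which preserves the target under stationarity. Theorem 2 concerns adaptive logs, allows biased estimators and has the exact constant.

**Trading regret for inference.** Erraqabi et al. [7] and Simchi-Levi and Wang [23] study this trade-off for stationary rewards. A recent geometric characterization [26] treats confidence intervals in several models and is attained by exploring first. Sahu and Wells [22] study inference on the current effect under smooth drift. Liang and Bojinov [17] mix a bandit algorithm with uniform sampling to obtain design-based inference. In our problem the timing of the exploration matters as well as its amount. This is why Table 1 separates known from unknown horizons and gives the term $C^*\ln T$ a special role.

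**Borrowed ideas.** Feeding stored samples to a base algorithm through queues appears in [13, 2]. The weights $w_a$ are Neyman's allocation with sampling costs $\Delta_a$. Our hard environment is inspired by the insider trading models of Kyle [14] and Back [1], in which a process is steered toward a hidden endpoint without changing its observed law.

## 4 Main Result

**The Paced Sampling Algorithm.** Paced Sampling (PS, Algorithm 1) wraps an anytime base algorithm $\mathcal B$. It pulls every arm at a steady rate, stores the rewards, and hands them to $\mathcal B$ when $\mathcal B$ asks for them. Exploration that $\mathcal B$ would have done anyway is thereby done at controlled probabilities.

The rate depends on a *schedule* $h_t\ge0$, which buys additional accuracy. We require that $h_t$ is nonincreasing, $th_t$ is nondecreasing and $h_t\ln t\to0$. With a known horizon we also allow a constant $h_t=h(T)$ with $h(T)\ln T\to0$. Define
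$$\zeta_t=\frac1t\Big(1+\sum_{u<t}(1-y_u)\Big),\qquad \hat w_{t,a}=\pi_a\sqrt{\frac{\hat\sigma^2_{t-1,a}+1/L_t}{\hat\Delta_{t-1,a}+1/L_t}}\;.$$

> **Algorithm 1: Paced Sampling (PS)**
>
> **Input:** base algorithm $\mathcal B$, target $\pi$, schedule $(h_t)$. Each arm starts with an empty queue.
>
> **For** $t=1,2,\dots$:
> 1. While the arm that $\mathcal B$ requests has a nonempty queue, remove its oldest reward and give it to $\mathcal B$. Let $b_t$ be the request left waiting. Let $B_{t,a}$ be the number of rewards of arm $a$ given to $\mathcal B$ so far.
> 2. For every arm, set
> $$f_{t,a}=\min\Big\{\frac1K,\ \max\Big\{\frac{B_{t,a}}{tL_t},\ \frac{\zeta_t}t,\ h_t\hat w_{t,a}\Big\}\Big\}.$$
> 3. Set $p_{t,a}=f_{t,a}$ for $a\ne b_t$, and give the remaining probability to $b_t$.
> 4. Pull $I_t\sim p_t$ and append $y_t$ to the queue of $I_t$.

The probabilities are positive and in closed form, even if $\mathcal B$ is deterministic or is Thompson sampling.

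### 4.1 Main Evaluation Theorem

A *labelling* assigns to each round $t$ and arm $a$ a label, computed from $t$, the past log and $p_t$. Only finitely many labels may be possible up to any given time. Let $T_{a,\ell}$ be the number of rounds $t\le T$ in which arm $a$ has label $\ell$, and let $N_{a,\ell}$ be the number of these in which it is pulled.

**Theorem 1.** *For every instance $\nu$, labelling and integer $k\ge2$, there is an environment $\mathcal E$ that mimics $\nu$ and has the following property. For every algorithm, $\pi$, $T$ and estimator $\hat\theta$,*
$$\mathbb E_{\mathcal E}(\hat\theta-\theta_T)^2\ \ge\ \frac{v_k}{T^2}\sum_a\pi_a^2\sigma_a^2\sum_\ell\mathbb E\Big[\frac{T_{a,\ell}^2}{N_{a,\ell}+k}\Big].$$

Labelling the rounds by the size of $p_{t,a}$ gives the first consequence.

**Theorem 2 (DR is minimax).** *Consider any algorithm with $p_{t,a}\ge\varepsilon_T>0$ for all $a$ and $t\le T$, and let*
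$$U_T=\frac1{T^2}\sum_{t\le T}\sum_a\pi_a^2\sigma_a^2\,\mathbb E[1/p_{t,a}].$$
*If $(T\varepsilon_T)^2U_T\to\infty$, then $\mathrm{Err}^*_T=(1+o(1))U_T$. The DR estimator with $m_{t,a}=\mu_a$ attains this error.*

The condition says that no single importance weight dominates. It holds, for example, when the exploration probabilities are of order $t^{-\gamma}$ with $\gamma<1$. In that case the variance caused by small probabilities can be reduced only by an assumption that no log can test.

The next theorem describes PS. From here on, all asymptotic statements concern a fixed regular $(\nu,\pi)$.

**Theorem 3 (Paced Sampling).**

*(a) On every instance and for every $T$,*
$$\mathrm{Reg}(T)\le\mathrm{Reg}_{\mathcal B}(T)+\sum_{t=1}^T\Big(\frac{\mathrm{Reg}_{\mathcal B}(t)}{tL_t}+\frac{\sum_a\Delta_a}{\max\{K,t\}}+h_t\sqrt{2L_t}\Big).$$

*(b) Suppose that $\mathcal B$ is uniformly good and asymptotically optimal at $\nu$. For $a\ne1$, let $x_{t,a}=\max\{1/(d_at),\,h_tw_a\}$. Then*
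$$\mathbb EN_{T,a}\le(1+o(1))\sum_{t\le T}x_{t,a},\qquad \mathrm{Err}_T(\hat\theta^{\rm DR}_T)\le\frac{1+o(1)}{T^2}\sum_{a\ne1}\sum_{t\le T}\frac{s_a^2}{x_{t,a}}.$$

Labelling the rounds by time in Theorem 1 gives the lower bounds that go with Theorem 3.

**Theorem 4 (Anytime, logarithmic regret).** *Let $C\ge C^*$. Consider a uniformly good anytime algorithm with $\mathrm{Reg}(T)\le(C+o(1))\ln T$. Every sequence of design-unbiased estimators satisfies*
$$\limsup_{T\to\infty}\mathrm{Var}_\nu(\hat\theta_T)\ge V(C).$$
*Moreover, with $d_{\max}=\max_{a\ne1}d_a$,*
$$\limsup_{T\to\infty}\mathrm{Err}^*_T\ge\vartheta\,V(C),\qquad\text{where }\ \vartheta=\sup_{k\ge2,\ z>0}\frac{2v_k\tanh(z/2)}{z+kd_{\max}}.$$
*Conversely, for a suitable $\lambda\ge0$, PS with $h_t=\lambda/t$ has $\mathrm{Reg}(T)\le(C+o(1))\ln T$ and $\mathrm{Err}_T(\hat\theta^{\rm DR}_T)\to V(C)$.*

Here and below, the base of PS is as in Theorem 3(b). The first bound holds in the stationary instance itself. In the second, the choice $k=z=2$ gives $\vartheta\ge1/(6+6d_{\max})$, and $\vartheta\to1$ as $d_{\max}\to0$.

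At the optimal regret, the floor is $V(C^*)=\frac12\sum_{a\ne1}\pi_a^2\sigma_a^2d_a$. For Bernoulli arms with small gaps, $\sigma_a^2d_a/2\approx\Delta_a^2/4$. The root mean squared error for arm $a$ therefore cannot stay below about $\Delta_a/2$.

This floor is attained with $h_t=0$, which uses neither $\pi$ nor $\nu$. By Theorem 3(a), this version of PS preserves each of the following bounds on its base, up to a constant factor:

- the minimax bound $O(\sqrt{KT})$;
- the sub-UCB bound $O(\sum_{a:\Delta_a>0}L_T/\Delta_a)$;
- the bound $O(\sqrt{\mu_1(1-\mu_1)KT\ln K}+KL_T)$ of KL-MS.

In particular, PS over KL-UCB-switch is asymptotically optimal for bounded rewards, is minimax optimal, and has closed-form probabilities. Its limiting variance is the smallest possible at this regret, for all targets at once. This answers the question of [19] as far as design-unbiased evaluation permits.

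Vanishing error requires either more regret or a known horizon. Call $r:[1,\infty)\to(0,\infty)$ a *budget of index* $\alpha\in[0,1)$ if $r$ is nondecreasing, $r(t)/t$ is nonincreasing, and $r(qt)/r(t)\to q^\alpha$ for every $q>1$. It represents the regret spent per unit of $\ln t$.

**Theorem 5 (Anytime, superlogarithmic regret).** *Let $r$ be a budget of index $\alpha$ with $r(t)\to\infty$. Every anytime algorithm with $\mathrm{Reg}(T)\le(1+o(1))\sum_{t\le T}r(t)/t$ satisfies*
$$\limsup_{T\to\infty}\ r(T)\,\mathrm{Err}^*_T\ge\frac{\Gamma^2}{2-\alpha}.$$
*PS with $h_t=r(t)/(\Gamma t)$ meets this regret bound and has $r(T)\,\mathrm{Err}_T(\hat\theta^{\rm DR}_T)\le\Gamma^2/(2-\alpha)+o(1)$.*

**Theorem 6 (Known horizon).** *Let $\rho_T\to\infty$ with $\rho_T=o(T/\ln T)$. PS with $h_t=\rho_T/(\Gamma T)$ satisfies*
$$\mathrm{Reg}(T)\le(1+o(1))(C^*\ln T+\rho_T),\qquad\mathrm{Err}_T(\hat\theta^{\rm DR}_T)\le(1+o(1))\frac{\Gamma^2}{\rho_T}.$$
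*Every algorithm with this regret has $\mathrm{Err}^*_T\ge(1-o(1))\Gamma^2/\rho_T$, provided that either $\rho_T/\ln T\to\infty$, or $\rho_T=\rho\ln T$ and the algorithm is uniformly good.*

Thus, with a known horizon, the $C^*\ln T$ regret needed for learning contributes nothing to evaluation at first order. In both theorems, $\Gamma$ enters the schedule only to meet a prescribed budget. Without it, PS uses no knowledge of $\nu$ and attains the frontier of each regular instance at the budget $\Gamma r$ or $\Gamma\rho_T$.

Finally, we locate KL-MS, which samples with $p_{t,a}\propto\exp(-N_{t-1,a}\mathsf{kl}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max}))$ after pulling each arm once.

**Proposition 7 (KL-MS is off the frontier).** *On a regular Bernoulli instance, let $\chi_a^2=\Delta_a^2/(\mu_1(1-\mu_1))$. Under KL-MS,*
$$\liminf_{T\to\infty}\ \mathbb E(\hat\theta^{\rm DR}_T-\theta_T)^2\ge\frac12\sum_{a\ne1}\pi_a^2\sigma_a^2\chi_a^2 .$$
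*The same holds for IPW with $\mu_a$ in place of $\sigma_a^2$.*

We always have $\chi_a^2>d_a$, and the ratio tends to $2$ as the gap shrinks. For the experiment in Section 1, where $\pi$ is uniform, the bound for IPW is $1/90\approx0.011$. The errors reported there will therefore not decrease in the limit.

## 5 Proof Sketch of Theorem 1

Consider one arm. The environment fills an urn with $k$ independent rewards from $\nu_a$. A pull draws from the urn without replacement, and an empty urn is refilled. By exchangeability, the observed rewards are exactly i.i.d. However, the mean reward on offer in a round is the mean of the balls still in the urn.

Suppose the arm is pulled $N$ times at equal spacing. A ball drawn at fraction $u$ of the way through its urn counts toward the mean in all earlier rounds of that urn. Its total weight in $\theta_T$ is about
$$\frac1N\ln\frac1{1-u}.$$
We hide the urn boundaries by giving the first urn a random size. To the estimator, $u$ is then uniform, so $\ln\frac1{1-u}$ is a standard exponential variable, with variance one. Each ball leaves an unresolvable variance $\sigma_a^2/N^2$, and the total $\sigma_a^2/N$ is the variance of DR.

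An algorithm can space its pulls unevenly and adaptively. Two facts handle this. The weight of a ball is fixed before its value is seen, so the variances still add. And a Cauchy–Schwarz inequality bounds their sum for every spacing at once. The details are in Appendix B.

**Remark (realized rewards).** One can instead draw a reward for every arm in every round, reveal only the chosen one, and take the realized average under $\pi$ as the target. This differs from $\theta_T$ by a martingale average with $L^2$ norm at most $1/(2\sqrt T)$. The errors in Theorems 4–6 are of larger order than $1/T$, so those theorems are unchanged.

**Remark (environments that ignore the learner).** The urn reacts to the learner's pulls. The existence of a floor does not depend on this, once we drop exact mimicry. Let $n$ be the expected number of pulls of arm $a$ after time $T/2$. In those rounds, tilt $\nu_a$ by the density $1+\delta(y-\mu_a)$, where $\delta^2=1/(4+4n\sigma_a^2)$. The target moves by at least $\pi_a\delta\sigma_a^2/2$, and the KL divergence between the logs is at most $n\delta^2\sigma_a^2\le1/4$. By Le Cam's two-point bound, every estimator has mean squared error at least $\pi_a^2\sigma_a^4/(100+100n\sigma_a^2)$ in one of the two environments. For an anytime algorithm with logarithmic regret and a suboptimal arm, $n$ is bounded along a subsequence of horizons.

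## 6 Conclusion

Closed-form action probabilities make offline evaluation unbiased, but its accuracy is set by the regret spent late in the log. We have determined this trade-off with its constants, shown that DR is the right estimator when stationarity cannot be assumed, and given a wrapper that attains the frontier.

One constant remains open. For anytime algorithms with logarithmic regret, our bounds for biased estimators differ by the factor $\vartheta$. It would also be interesting to find the exact constant for biased estimators against environments that ignore the learner, and to treat tied optimal arms and structured bandits.

## A Proof of Minimaxity (Theorem 2) and of the Frontiers (Theorems 4–6)

This section assumes Theorems 1 and 3, which are proved in Appendices B and C. It also uses the lemmas of Appendix E.

### A.1 Proof of Theorem 2

Lemma 8 with $m_{t,a}=\mu_a$ gives $\mathrm{Err}^*_T\le U_T$.

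For the converse, fix $\gamma>1$ and give arm $a$ in round $t$ the label $\ell=\lfloor\log_\gamma(1/p_{t,a})\rfloor$. Then $\gamma^{-\ell-1}<p_{t,a}\le\gamma^{-\ell}$, so $\mathbb EN_{a,\ell}\le\gamma^{-\ell}\mathbb ET_{a,\ell}$. The inequality $x^2/y\ge2cx-c^2y$ with $c=\gamma^\ell$ yields
$$\mathbb E\frac{T_{a,\ell}^2}{N_{a,\ell}+k}\ge\gamma^\ell\,\mathbb ET_{a,\ell}-k\gamma^{2\ell}.$$
Sum over $0\le\ell\le\log_\gamma(1/\varepsilon_T)$ and use $\sum_a\pi_a^2\sigma_a^2\le1$. Theorem 1 gives
$$\mathrm{Err}^*_T\ge v_k\Big(\frac{U_T}\gamma-\frac{k}{(T\varepsilon_T)^2(1-\gamma^{-2})}\Big).$$
Divide by $U_T$ and let $T\to\infty$. Then let $k\to\infty$ and $\gamma\downarrow1$. ∎

### A.2 Lower bounds in Theorems 4 and 5

Partition $\{1,\dots,T\}$ into fixed intervals $J$, and let $n_{J,a}$ be the expected number of pulls of $a$ in $J$. Then
$$e_T\ge\frac v{T^2}\sum_{a\ne1}s_a^2\sum_J\frac{|J|^2}{n_{J,a}+k}\tag{1}$$
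holds in each of two cases:

- $e_T=\mathrm{Err}^*_T$, with $k\ge2$ and $v=v_k$. This follows from Theorem 1 and Jensen's inequality.
- $e_T$ is the variance of a design-unbiased estimator, with $k=0$ and $v=1$. This follows from Lemma 9 and Cauchy–Schwarz.

Empty intervals and arms with $s_a=0$ contribute zero.

We treat both theorems together, taking $r\equiv C$ and $\alpha=0$ for Theorem 4. Let $r_\infty=\lim_t r(t)$ and $E=\limsup_Tr(T)e_T$. We may assume $E<\infty$. Fix $q>1$ and set
$$t_0=0,\qquad t_j=\lceil q^j\rceil,\qquad J_j=(t_{j-1},t_j],\qquad r_j=r(t_j),\qquad n_{j,a}=n_{J_j,a}\qquad(j\ge1).$$
With these labels, the environment of Theorem 1 depends only on $\nu$, $q$ and $k$.

We use summation by parts twice, in the following form. If $\sum_{j\le n}x_j\le\sum_{j\le n}x'_j+O(1)$ for all $n$, the same holds after multiplying $x_j$ and $x'_j$ by nonnegative nonincreasing weights.

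**The regret constraint.** For every $\eta>0$,
$$\sum_{j\le n}\sum_a\Delta_an_{j,a}\le(1+\eta)\sum_{t\le t_n}\frac{r(t)}t+O(1).$$
Apply the weights $1/r_j$. Since $r(t)\le r_j$ on $J_j$, the right side becomes at most $(1+\eta)n\ln q+O(1)$. Hence, along a subsequence of $n$,
$$\frac1{n\ln q}\sum_{j\le n}\frac{n_{j,a}}{r_j}\to\bar c_a\quad(a\ne1),\qquad\text{with }\sum_{a\ne1}\Delta_a\bar c_a\le1.\tag{2}$$

**The error constraint.** Let $u_j=\sum_{a\ne1}s_a^2|J_j|^2/(n_{j,a}+k)$. By (1),
$$v\sum_{j\le n}u_j\le(E+\eta)\frac{t_n^2}{r_n}+O(1).$$
Apply the weights $r_j/t_j^2$. Since $\frac{r_j}{t_j^2}\big(\frac{t_j^2}{r_j}-\frac{t_{j-1}^2}{r_{j-1}}\big)\to1-q^{\alpha-2}$, we get
$$\limsup_n\frac vn\sum_{j\le n}\frac{r_j}{t_j^2}u_j\le E\,(1-q^{\alpha-2}).\tag{3}$$

**Combining the two.** For each arm, Cauchy–Schwarz gives
$$\sum_{j\le n}\frac{r_j|J_j|^2}{t_j^2(n_{j,a}+k)}\ge\frac{\big(\sum_{j\le n}|J_j|/t_j\big)^2}{\sum_{j\le n}(n_{j,a}+k)/r_j}.$$
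Since $|J_j|/t_j\to1-1/q$, (2) and (3) imply
$$E\ge v\,\frac{(1-1/q)^2}{1-q^{\alpha-2}}\sum_{a\ne1}\frac{s_a^2}{\bar c_a\ln q+k/r_\infty}.\tag{4}$$

For Theorem 5, $r_\infty=\infty$. Cauchy–Schwarz and (2) give $\sum_{a\ne1}s_a^2/\bar c_a\ge\Gamma^2$. Therefore
$$E\ge v_k\,\Gamma^2\,\frac{(1-1/q)^2}{(1-q^{\alpha-2})\ln q}.$$
Letting $k\to\infty$ and $q\downarrow1$ gives $E\ge\Gamma^2/(2-\alpha)$.

For Theorem 4, put $c_a=C\bar c_a$. This is a subsequential limit of $\mathbb EN_{T,a}/\ln T$, so $c_a\ge1/d_a$ by Lemma 10. Thus $(c_a)$ is feasible in the definition of $V(C)$, and $k\le kd_{\max}c_a$. With $z=\ln q$, (4) becomes
$$\limsup_Te_T\ge v\tanh(z/2)\sum_{a\ne1}\frac{s_a^2}{c_az+k}\ge\frac{2v\tanh(z/2)}{z+kd_{\max}}\,V(C).$$
This is the claimed bound on $\mathrm{Err}^*_T$. For unbiased estimators, take $v=1$, $k=0$ and $z\downarrow0$. ∎

### A.3 Lower bound in Theorem 6

Fix $\varepsilon\in(0,1)$ and let $J=(\lfloor\varepsilon T\rfloor,T]$. We claim that $\sum_a\Delta_an_{J,a}\le(1+o(1))\rho_T$. This is immediate if $\rho_T/\ln T\to\infty$. In the other case, Lemma 10 shows that the rounds before $J$ already cost at least $(C^*-o(1))\ln T$, and the claim follows by subtraction.

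By (1) and Cauchy–Schwarz,
$$\mathrm{Err}^*_T\ge\frac{v_k(1-\varepsilon)^2\,\Gamma^2}{\sum_{a\ne1}\Delta_a(n_{J,a}+k)}\ge(1-o(1))\,v_k(1-\varepsilon)^2\frac{\Gamma^2}{\rho_T}.$$
Let $k\to\infty$ and $\varepsilon\downarrow0$. ∎

### A.4 Upper bounds in Theorems 4–6

We apply Theorem 3(b). For $h_t=\lambda/t$ we have $x_{t,a}=c_a/t$, where $c_a=\max\{1/d_a,\lambda w_a\}$. The regret is then at most $(C(\lambda)+o(1))\ln T$ with $C(\lambda)=\sum_{a\ne1}\Delta_ac_a$, and the error is at most $\sum_{a\ne1}s_a^2/(2c_a)+o(1)$.

The function $C(\lambda)$ is continuous and ranges over $[C^*,\infty)$. For $\lambda>0$, the value $c_a$ minimizes $s_a^2/c+\Delta_ac/\lambda^2$ over $c\ge1/d_a$, so $(c_a)$ attains $V(C(\lambda))$. For $\lambda=0$ it is the only feasible point. Hence $\limsup_T\mathrm{Err}_T(\hat\theta^{\rm DR}_T)\le V(C)$.

For convergence, note that under $\nu$ the mean squared error of DR is at least $T^{-2}\sum_t\sum_{a\ne1}s_a^2\,\mathbb E[1/p_{t,a}]$. We have $p_{t,a}=f_{t,a}$ whenever $b_t=1$. Appendix C shows that $tf_{t,a}\to c_a$ in probability (Step 3) and that $\sum_{t\le T}\mathbb P(b_t\ne1)=o(T)$ (Step 5). So the lower limit is also at least $V(C)$.

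For the other schedules, use $h_tw_a\le x_{t,a}\le h_tw_a+1/(d_at)$. This gives
$$\mathrm{Reg}(T)\le(1+o(1))\Big(C^*\ln T+\Gamma\sum_{t\le T}h_t\Big),\qquad\mathrm{Err}_T(\hat\theta^{\rm DR}_T)\le(1+o(1))\frac\Gamma{T^2}\sum_{t\le T}\frac1{h_t}.$$
Theorem 6 follows by substitution. For Theorem 5, $\ln T=o\big(\sum_{t\le T}r(t)/t\big)$, and Karamata's theorem gives $\sum_{t\le T}t/r(t)\sim T^2/((2-\alpha)r(T))$. ∎

## B Full Proof of Theorem 1

**Step 1: the environment.** Each pair $(a,\ell)$ has its own sequence of urns. The first urn has a size $\phi_{a,\ell}$ that is uniform on $\{1,\dots,k\}$, and all later urns have size $k$. Each ball carries a value drawn from $\nu_a$. All of these choices are independent, and together they form the environment's seed.

When arm $a$ has label $\ell$, the distribution $\nu_{t,a}$ is uniform on the balls left in the current urn of $(a,\ell)$. If the arm is pulled, the drawn ball is removed. An empty urn is replaced by the next one.

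We can realize the draws by ordering each urn uniformly at random in advance. Let $Y_1,Y_2,\dots$ be the values of the balls of $(a,\ell)$ in that order. Given the urn sizes, this is an i.i.d. sequence permuted independently of its values. So it is i.i.d. with law $\nu_a$ and independent of the sizes.

Each pull therefore reads the next entry of an i.i.d. sequence selected by the past. Hence the environment mimics $\nu$.

Let $\mathcal G$ be generated by all the sequences $(Y_i)$, the algorithm's seed, and the randomness used to draw the actions. The log and the estimator are $\mathcal G$-measurable. The sizes $\phi_{a,\ell}$ are independent of $\mathcal G$ and of each other.

**Step 2: the target.** Fix $(a,\ell)$ and write $\phi=\phi_{a,\ell}$, $N=N_{a,\ell}$ and $\xi_i=Y_i-\mu_a$. Define:

- $R_j$, the number of balls in the current urn just before the $j$-th draw. It is a function of $\phi$, and for every $j$ it is uniform on $\{1,\dots,k\}$.
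- $G_j$, the number of rounds $t\le T$ in which $a$ has label $\ell$ and exactly $j-1$ balls of $(a,\ell)$ were drawn earlier. It is $\mathcal G$-measurable. Also $\sum_jG_j=T_{a,\ell}$, and $G_j=0$ for $j>N+1$.

In a round counted by $G_j$, the urn holds $Y_j,\dots,Y_{j+R_j-1}$. So the sum of $\mu_{t,a}-\mu_a$ over the rounds with label $\ell$ equals
$$S_{a,\ell}=\sum_iA_i\xi_i,\qquad\text{where }A_i=\sum_{j\le i}\frac{G_j}{R_j}\mathbf 1\{i<j+R_j\}.$$
We have $A_i=0$ for $i>N+k$, and $T\theta_T=T\sum_a\pi_a\mu_a+\sum_{a,\ell}\pi_aS_{a,\ell}$. Given $\mathcal G$, the variables $S_{a,\ell}$ are independent. Therefore
$$\mathbb E_{\mathcal E}(\hat\theta-\theta_T)^2\ge\mathbb E\,\mathrm{Var}(\theta_T\mid\mathcal G)=\frac1{T^2}\sum_{a,\ell}\pi_a^2\,\mathbb E\,\mathrm{Var}(S_{a,\ell}\mid\mathcal G).\tag{5}$$

**Step 3: the variances add.** Let $D_i=A_i-\mathbb E[A_i\mid\mathcal G]$. This is a bounded function of $\phi$ and $G_1,\dots,G_i$. These counts are complete before $Y_i$ is read, or at time $T$ if it is never read. So $D_i$ does not depend on $Y_i,Y_{i+1},\dots$.

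It follows that $\sum_{i\le T+k}D_i\xi_i$ is a sum of martingale differences, for the filtration that reveals all other randomness first and then $Y_1,Y_2,\dots$ in order. Thus
$$\mathbb E\,\mathrm{Var}(S_{a,\ell}\mid\mathcal G)=\mathbb E\Big(\sum_iD_i\xi_i\Big)^2=\sigma_a^2\,\mathbb E\sum_i\mathrm{Var}(A_i\mid\mathcal G).\tag{6}$$

**Step 4: a bound for every spacing.** Let $\psi(m)=\sum_{n=m}^k1/n$, and let $R$ be uniform on $\{1,\dots,k\}$. Exchanging sums gives $\mathbb E\psi(R)=1$ and
$$\mathbb E\psi(R)^2=\frac1k\sum_{n,n'\le k}\frac1{\max\{n,n'\}}=\frac1k\sum_{n\le k}\frac{2n-1}n=1+v_k .$$
So $c(m)=\psi(m)-1$ satisfies $\mathbb Ec(R)=0$ and $\mathbb Ec(R)^2=\mathbb E[c(R)\psi(R)]=v_k$.

As $i$ runs from $j$ to $j+R_j-1$, the value $R_i$ runs from $R_j$ down to $1$. Hence
$$\mathbb E\Big[\sum_iA_ic(R_i)\Bigm|\mathcal G\Big]=\sum_jG_j\cdot\frac1k\sum_{n=1}^k\frac1n\sum_{m=1}^nc(m)=T_{a,\ell}\cdot\frac1k\sum_{m=1}^kc(m)\psi(m)=v_kT_{a,\ell}.$$
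Only indices $i\le N+k$ contribute. Given $\mathcal G$, each $c(R_i)$ has mean $0$ and variance $v_k$, so we may replace $A_i$ by $D_i$ on the left. Cauchy–Schwarz then gives
$$(v_kT_{a,\ell})^2\le(N+k)\,v_k\sum_i\mathrm{Var}(A_i\mid\mathcal G).$$
Substituting into (6) and (5) proves the theorem. The expectation of $T_{a,\ell}^2/(N_{a,\ell}+k)$ is the same under $\mathcal E$ and under $\nu$, because it depends only on the log. ∎

## C Proof of Theorem 3

Draw an i.i.d. sequence of rewards for each arm in advance. The queues deliver each sequence to $\mathcal B$ in order, so $\mathcal B$ behaves exactly as it would if run alone on these sequences. Let $B_a(n)$ be its number of pulls of $a$ in its first $n$ steps. Then $B_{t,a}=B_a(n_t)$, where $n_t\le t-1$ is the number of rewards it has received.

Call the pull in round $t$ *extra* if $I_t\ne b_t$. Let $F_a(s,t]$ be the number of extra pulls of $a$ in rounds $s+1,\dots,t$.

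Let $\tau$ be the last round up to $T$ with $I_\tau=b_\tau=a$, or $0$ if there is none. The queue of $a$ was empty just before that pull, so $N_{\tau,a}\le B_a(\tau)$. Hence
$$N_{T,a}\le B_a(\tau)+F_a(\tau,T].\tag{7}$$
We also record the deterministic bounds
$$p_{t,a}\ge f_{t,a},\qquad p_{t,b_t}\ge\frac1K,\qquad\frac1t\le\zeta_t\le1,\qquad\frac{\pi_a}{\sqrt{2L_t}}\le\hat w_{t,a}\le\pi_a\sqrt{2L_t}.\tag{8}$$

### C.1 Part (a)

By (7), $\mathbb EN_{T,a}\le\mathbb EB_a(T)+\sum_{t\le T}\mathbb Ef_{t,a}$. By (8),
$$f_{t,a}\le\frac{B_a(t)}{tL_t}+\frac1{\max\{K,t\}}+\pi_ah_t\sqrt{2L_t}.$$
Multiply by $\Delta_a\le1$ and sum over the arms. ∎

### C.2 Part (b)

In Steps 1–3, limits are taken as $t\to\infty$. If the schedule depends on the horizon, they are uniform over $T\ge t$.

**Step 1: the base algorithm's counts.** The maximum in the definition of $f_{t,a}$ is at most $1/L_t+1/t+h_t\sqrt{2L_t}$, which tends to $0$. So the cap $1/K$ is inactive for large $t$, and the expected number of extra pulls up to time $t$ is $o(t)$.

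Every other pull is given to $\mathcal B$ in the next round. Hence $\mathbb P(n_t\ge t/2)\to1$. By Lemma 10 and the monotonicity of $B_a$, we get $B_{t,a}/L_t\to1/d_a$ in $L^1$ for $a\ne1$.

Part (a) gives $\mathrm{Reg}(t)=o(t)$, so $\zeta_t\to1-\mu_1$ in $L^1$. For $u\in(\mu_1,1)$, the mixture $(1-u)\nu_a+u\delta_1$ has mean above $\mu_1$, and its KL divergence from $\nu_a$, in the order used to define $d_a$, is at most $\ln\frac1{1-u}$. Thus $d_a\le\ln\frac1{1-\mu_1}\le\frac1{1-\mu_1}$. It follows that
$$\max\{B_{t,a}/L_t,\ \zeta_t\}\to1/d_a\quad\text{in }L^1\qquad(a\ne1).\tag{9}$$

**Step 2: the estimates.** Let $\delta=(1-\mu_1)/2$. Each $1-y_u$ has conditional mean at least $2\delta$, so the Azuma–Hoeffding inequality gives $\mathbb P(\zeta_u<\delta)\le e^{-2\delta^2u}$. Together with $\zeta_u\ge1/u$, this shows that $1/\zeta_u$ is bounded in $L^2$.

It also shows that, outside an event of probability $O(e^{-2\delta^2\sqrt t})$, we have $p_{u,a}\ge\delta/u$ for all $\sqrt t\le u<t$. In that case $\sum_{u<t}p_{u,a}\ge(\delta/3)\ln t$ for large $t$.

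The process $\exp(\frac12\sum_{u<t}p_{u,a}-N_{t-1,a})$ is a supermartingale with initial value $1$. By Markov's inequality, for every arm,
$$\mathbb P\big(N_{t-1,a}\le(\delta/12)\ln t\big)=O(t^{-\delta/12}).$$

Now fix $\eta>0$. Apply Hoeffding's inequality to the rewards and their squares, with a union bound over sample sizes above $(\delta/12)\ln t$. Outside an event of probability $O(t^{-\beta})$, for some $\beta>0$, all empirical means and variances are within $\eta$ of the truth.

The bounds on $\hat w_{t,a}$ in (8) are only logarithmic in $t$, so this exceptional event is negligible. We conclude:

- If $a\ne1$ and $\pi_a>0$, then $\hat w_{t,a}/w_a$ and its inverse both tend to $1$ in $L^2$.
- If $\pi_1>0$, then $1/\hat w_{t,1}$ is bounded in $L^2$, because $\hat w_{t,1}\ge\pi_1$ whenever $\hat\Delta_{t-1,1}=0$.

**Step 3: the probabilities.** Let $a\ne1$. By (9) and Step 2, $f_{t,a}/x_{t,a}\to1$ in $L^1$. If $\pi_a>0$, then for large $t$,
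$$\frac{x_{t,a}}{f_{t,a}}\le\frac1{d_a\zeta_t}+\frac{w_a}{\hat w_{t,a}}.$$
The right side is bounded in $L^2$, so the left side is uniformly integrable. Since $\hat\mu_{t-1,a}\to\mu_a$ in probability,
$$\mathbb E\,\frac{\sigma_a^2+(\hat\mu_{t-1,a}-\mu_a)^2}{f_{t,a}}=(1+o(1))\frac{\sigma_a^2}{x_{t,a}}.\tag{10}$$

**Step 4: the number of pulls.** Fix $a\neq1$ and let $S=\sum_{t\le T}x_{t,a}$, so that $S\ge(\ln T)/d_a$. Fix an integer $m$, and set $T_0=0$ and $T_j=\lfloor T^{j/m}\rfloor$ for $1\le j\le m$. By (7),
$$N_{T,a}\le\max_{0\le j<m}\big\{B_a(T_{j+1})+F_a(T_j,T]\big\}.$$
By Lemma 10, up to an error of $L^1$ norm $o(S)$,
$$B_a(T_{j+1})\le\frac{(j+1)\ln T}{m\,d_a}\le\sum_{t\le T_j}x_{t,a}+\frac Sm .$$
The count $F_a(T_j,T]$ is at most $\sum_{T_j<t\le T}f_{t,a}$ plus a martingale term of variance $O(S)$. By Step 3, it is therefore at most $\sum_{T_j<t\le T}x_{t,a}$, up to an error of $L^1$ norm $o(S)$.

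There are only $m$ values of $j$, so $\mathbb EN_{T,a}\le(1+1/m+o(1))S$. Let $m\to\infty$.

**Step 5: the error.** Apply Lemma 8. Let $g_t=(1/t+h_t)^{-1}$. The conditions on the schedule make $g_t$ nondecreasing and $g_t/t$ nonincreasing, and $g_T\to\infty$. So $\sum_{t\le T}g_t\ge Tg_T/2$, and the main term $\sum_{a\ne1}\sum_ts_a^2/x_{t,a}$ is at least a constant multiple of $Tg_T$.

Any fixed number of initial rounds contributes $O(1)$ to the sum in Lemma 8, since $f_{t,a}\ge\min\{1/K,t^{-2}\}$. By (10), the suboptimal arms contribute at most $1+o(1)$ times the main term.

It remains to show that arm $1$ contributes $o(Tg_T)$ when $\pi_1>0$. Rounds with $b_t=1$ contribute $O(T)$ by (8). For the other rounds, note that for large $t$,
$$\frac1{g_tf_{t,1}}\le\frac1{\zeta_t}+\frac1{\hat w_{t,1}},$$
which is bounded in $L^2$. By Cauchy–Schwarz, these rounds contribute $O\big(g_T\sum_{t\le T}\sqrt{\mathbb P(b_t\ne1)}\big)$. Finally, (8) gives
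$$\sum_{t\le T}\mathbb P(b_t\ne1)\le K\sum_{a\ne1}\mathbb EN_{T,a}=o(T).$$
Another application of Cauchy–Schwarz shows that the contribution is $o(Tg_T)$. ∎

## D Proof of Proposition 7

We use one fact from [19]: KL-MS has regret $O(\ln T)$ on every instance with rewards in $[0,1]$. Let $M_t\ge1$ be the normalizer of its probabilities, so that $p_{t,1}\le1/M_t$.

Fix $a\ne1$ and $\eta\in(0,1)$. Let $s=\lceil\eta T\rceil$ and $W_t=\exp(N_{t-1,a}\mathsf{kl}(\hat\mu_{t-1,a},\mu_1))$. Let $\tau$ be the first $t\ge s$ at which one of the following fails:
$$\sqrt{\ln T}\le N_{t-1,a}\le\ln^2T,\qquad|\hat\mu_{t-1,a}-\mu_a|\le(\ln T)^{-1/8},\qquad|\hat\mu_{t-1,\max}-\mu_1|\le T^{-1/3}.$$
By Lemma 10 and Markov's inequality, with probability tending to one, every suboptimal arm satisfies the first condition throughout $[s,T]$. Arm $1$ then has at least $\eta T/2$ samples. Hoeffding's inequality gives the other two conditions, so $\mathbb P(\tau\le T)\to0$.

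**Drift of $W_t$.** For $s\le t<\tau$, the three conditions give $p_{t,a}=(1+o(1))/(M_tW_t)$, uniformly.

View $\ln W_t$ as a function of the numbers of ones and zeros observed on arm $a$. Its partial derivatives are $\ln(\hat\mu/\mu_1)$ and $\ln((1-\hat\mu)/(1-\mu_1))$, where $\hat\mu$ is the empirical mean. So, up to a factor $1+o(1)$, a reward of one multiplies $W_t$ by $\mu_a/\mu_1$, and a reward of zero multiplies it by $(1-\mu_a)/(1-\mu_1)$. The multiplier has mean $1+\chi_a^2+o(1)$ and is at most a constant $\Lambda\geq 1$.

Fix $A>0$ and let $\bar W_t=\min\{W_t,AT\}$. For $s\le t<\tau$, the conditional drift of $\bar W_t$ satisfies:

- if $W_t\le AT/\Lambda$, it equals $(\chi_a^2+o(1))/M_t\ge\chi_a^2p_{t,1}-o(1)$;
- otherwise, it is at least $-p_{t,a}W_t\ge-2$.

Let $Q_T=T^{-2}\sum_{t=s}^T\mathbb E[W_t\mathbf 1\{t<\tau\}]$. To bound its lower limit, we may pass to a subsequence on which it is bounded. By Markov's inequality, the expected number of rounds of the second kind is $O(T/A)$. Also $\sum_{t\le T}\mathbb E(1-p_{t,1})=O(\ln T)$. Hence, uniformly over $s\le t\le T$,
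$$\mathbb E[W_t\mathbf 1\{t<\tau\}]\ge\mathbb E\bar W_{\min\{t,\tau\}}-AT\,\mathbb P(\tau\le T)\ge\chi_a^2(t-s)-O(T/A)-o(T).$$
Sum over $t$, let $A\to\infty$, and then let $\eta\downarrow0$. Since $M_t\ge1$, we obtain
$$\liminf_T\frac1{T^2}\sum_{t\le T}\mathbb E\frac{\mathbf 1\{p_{t,a}>0\}}{p_{t,a}}\ge\frac{\chi_a^2}2.\tag{11}$$

**From (11) to the error.** The conditional variance of $Z_t$ is at least $\sum_as_a^2\mathbf 1\{p_{t,a}>0\}/p_{t,a}$. For IPW it is at least $\sum_a\pi_a^2\mu_a\mathbf 1\{p_{t,a}>0\}/p_{t,a}-1$.

The conditional bias of $Z_t$ is at most $1$ in absolute value. It vanishes for $s\le t<\tau$ when $T$ is large, because all probabilities are then positive. As $\eta$ is arbitrary, the average conditional bias tends to $0$ in $L^2$. The proposition follows from (11) and the orthogonality of martingale differences. ∎

## E Auxiliary Lemmas

The arguments in this section are standard. We include them because we need these exact forms.

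**Lemma 8.** *If all probabilities are positive, then*
$$\mathrm{Err}_T(\hat\theta^{\rm DR}_T)\le\frac1{T^2}\sum_{t\le T}\sum_a\pi_a^2\,\mathbb E\,\frac{\sigma_a^2+(m_{t,a}-\mu_a)^2}{p_{t,a}}.$$

*Proof.* Given the past log and both seeds, $Z_t$ has mean $\sum_a\pi_a\mu_{t,a}$. So $T(\hat\theta_T^{\rm DR}-\theta_T)$ is a sum of martingale differences. The second moment of the $t$-th difference is at most $\mathbb E_{\mathcal E}(Z_t-\sum_a\pi_am_{t,a})^2$. This depends only on the law of the log and the algorithm's seed, so it can be computed under $\nu$. There it equals the $t$-th term of the sum. ∎

**Lemma 9 (after Godambe and Joshi [9]).** *Every design-unbiased estimator satisfies*
$$\mathrm{Var}_\nu(\hat\theta)\ge\frac1{T^2}\sum_{t\le T}\ \sum_{a:\,\pi_a\sigma_a>0}\frac{\pi_a^2\sigma_a^2}{\mathbb P(I_t=a)}.$$

*Proof.* Assume that the variance is finite. Generate $\nu$ from a table of independent rewards $\mu_a+\xi_{t,a}$. Unbiasedness given the table implies $\mathbb E[\hat\theta\,\xi_{t,a}]=\pi_a\sigma_a^2/T$.

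The entry $(t,a)$ is never read when $I_t\ne a$, so $\hat\theta\,\mathbf 1\{I_t\ne a\}$ is independent of $\xi_{t,a}$. Hence $X_{t,a}=\mathbf 1\{I_t=a\}\xi_{t,a}$ satisfies $\mathbb E[\hat\theta X_{t,a}]=\pi_a\sigma_a^2/T$.

The variables $X_{t,a}$ are centered and orthogonal, with variances $\sigma_a^2\,\mathbb P(I_t=a)$. Bessel's inequality gives the claim. ∎

**Lemma 10 (after Lai and Robbins [15]).** *Let $\nu$ be regular, $a\ne1$, $\varepsilon\in(0,1]$ and $\eta\in(0,1)$. A uniformly good algorithm, run with horizon $T$, satisfies*
$$\mathbb P\big(N_{\lfloor\varepsilon T\rfloor,a}\le(1-\eta)(\ln T)/d_a\big)\to0.$$
*If it is also asymptotically optimal at $\nu$, then $N_{T,a}/\ln T\to1/d_a$ in $L^1$.*

*Proof.* Choose $\nu'_a$ with mean above $\mu_1$, and $\eta'>0$, such that $(1-\eta)\mathrm{KL}(\nu_a,\nu_a')/d_a<1-\eta'$. Let $\mathbb P'$ refer to the instance in which $\nu_a'$ replaces $\nu_a$. Let $E$ be the event in the statement, and let $m=\lfloor(1-\eta)(\ln T)/d_a\rfloor$.

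The event $E$ depends on the rewards of arm $a$ only through the first $m$ of them. By the law of large numbers, their log-likelihood ratio is at most $(1-\eta')\ln T$ with probability tending to one. Thus $\mathbb P(E)\le T^{1-\eta'}\mathbb P'(E)+o(1)$.

In the modified instance, $E$ forces at least $\lfloor\varepsilon T\rfloor-m$ suboptimal pulls. Since the algorithm is uniformly good, $\mathbb P'(E)=o(T^{\eta'-1})$. This proves the first claim.

The first claim implies $\mathbb E(1/d_a-N_{T,a}/\ln T)_+\to0$ for every $a\ne1$. Asymptotic optimality then forces $\mathbb EN_{T,a}/\ln T\to1/d_a$ for each such arm. These two facts give convergence in $L^1$. ∎
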